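# The Approximation Threshold for Evaluating k-of-n Formulas Over a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can approximate the minimum average cost of adaptively evaluating a $k$-of-$n$ formula over a given sample (the Sample-BFE problem). For every $\varepsilon>0$ and every sufficiently large constant $k$, we give a polynomial-time $(1+\varepsilon)k/\ln k$ approximation for arbitrary costs. Assuming the Parameterized Inapproximability Hypothesis, the factor $(1-\varepsilon)k/\ln k$ is unattainable, even with unit costs. When $k$ is part of the input, the best polynomial-time factor is $\Theta(k)$, assuming FPT $\neq$ W[1]. Under that assumption, linear threshold formulas therefore have no constant-factor approximation, and we also find the exact threshold for every fixed function in the presence of irrelevant variables.

## 1 Introduction

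We study the cost of predicting with a known Boolean hypothesis when attribute values must be paid for. Hellerstein, Kletenik and Lin [14] introduced *Sample-Based Boolean Function Evaluation* (Sample-BFE). The task is to find a strategy that computes the hypothesis on every input and has minimum average cost on a given sample.

If the attributes are independent instead (Stochastic-BFE), $k$-of-$n$ formulas can be evaluated optimally [5]. In that setting, linear threshold formulas have a 3-approximation and CDNF formulas have an approximation logarithmic in their size [8]. The authors of [14] asked whether such bounds carry over to samples, and in particular whether linear threshold formulas still have a constant-factor approximation. They proved an $O(\log n)$ bound for $k$-of-$n$ formulas with constant $k$.

Grammel et al. [12] later obtained the bounds $O(k\log n)$ and $O(\log nm)$, where $m$ is the sample size. Navidi et al. [21] gave a general framework with logarithmic dependence on $m$. Constant factors are known against the best *non-adaptive* strategy [3, 11], but that benchmark can be polynomially worse than the adaptive one [15]. Chawla et al. [7] related a similar adaptive search problem to the uniform decision tree problem. The polynomial lower bound of Jiang et al. [15] counts calls to a probability oracle and does not apply to explicit samples. For those, the only published hardness we know of is the factor 4 inherited from min-sum set cover [9].

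We prove the following results, all with respect to the best adaptive strategy.

- **Constant $k$.** The approximation threshold is $(1+o(1))k/\ln k$ as $k\to\infty$. The algorithm is deterministic and allows arbitrary costs (Theorem 2). The matching lower bound holds for unit costs and assumes the Parameterized Inapproximability Hypothesis (Theorem 3).
- **$k$ part of the input.** A simple algorithm achieves $8k$ (Theorem 1). Unless FPT $=$ W[1], no computable factor $o(k)$ is achievable, even with unit costs and running time $g(k)\,\mathrm{poly}(n,m)$ (Theorem 4). Under this assumption, the question of [14] on linear threshold formulas has a negative answer.
- **A fixed function with irrelevant variables.** Unless FPT $=$ W[1], the best approximation factor for arbitrary costs is obtained by ignoring the irrelevant variables (Theorem 5). This gives a negative answer for CDNF formulas too.

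The quantity $\ln k$ measures the information carried by zeros. Suppose a strategy performs tests that are expected to reveal $\lambda$ ones, and sees none. This can raise the probability of an event by a factor of about $e^{\lambda}$.

Our algorithm exploits a dichotomy. If $\lambda$ is noticeably below $\ln k$, it discards the information in the zeros and makes up for the loss with $k^{1-\delta}$ repetitions. Otherwise ones are plentiful, and it collects about $\ln k$ of them for each multiple of the optimal cost. In our lower bound, $\lambda$ is just above $\ln k$, and finding the tests whose zeros are informative requires solving a constraint satisfaction problem.

Several ingredients are borrowed. Our linear program uses conditioning in the style of Sherali and Adams [22], and its rounding resembles that of Garg, Konjevod and Ravi [10]. Setting aside the ones already found is the idea behind the knapsack-cover constraints in [4]. Replacing long labels by short hash values follows the reductions of Karthik, Laekhanukit and Manurangsi [16].

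## 2 Definitions

Testing variable $x_i$ has rational cost $c_i>0$. We identify an input with its set of ones $s\subseteq[n]$. A *sample* is a list of $m$ inputs, called examples, with repetitions allowed. A *strategy* is a decision tree that computes the given function on all inputs. As in [14], our algorithms may end a branch that no example reaches with an instruction to test the remaining variables in order.

ADAPT is the minimum average cost of a strategy on the sample. We fix an optimal strategy and write $\mathrm{opt}(s)$ for its cost on $s$.

The $k$-of-$n$ formula has value 1 on $s$ if $|s|\ge k$, and we then call $s$ *positive*. A strategy must find $k$ ones in a positive example and $n-k+1$ zeros in a negative one.

We use the following standard tools.

**Interleaving** (cf. [1]). Several testing procedures can be run together with shares $\beta_j$ that sum to 1. At time $t$, procedure $j$ has performed the longest prefix of its tests whose cost is at most $\beta_jt$. We stop once the function value is determined. If procedure $j$ alone determines the value at cost $C_j$, the total cost is at most $C_j/\beta_j$.

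**Min-sum set cover.** We are given sets with costs and must order them. Each element pays the cost of the shortest prefix that covers it. Repeatedly choosing the set that covers the most new elements per unit cost minimizes the total payment to within a factor of 4 [9, 19].

**Small sample spaces** [2, 20]. Let $X$ be a finite set, $R$ a power of two, and $t\geq1$. In time $\mathrm{poly}(|X|,R^t)$ one can list $(R^t\log 2|X|)^{O(1)}$ functions $X\to[R]$ with the following property. For $j\le t$, at most a $2R^{-j}$ fraction of the functions take any $j$ prescribed values at any $j$ distinct points. We call such a list *$t$-uniform*.

**Constraint satisfaction.** A CSP has a vertex set $V$, an alphabet $\Sigma$, and $K$ constraints. Constraint $j$ has a scope $e_j\subseteq V$ and a set $A_j\subseteq\Sigma^{e_j}$ of allowed local assignments. The *Parameterized Inapproximability Hypothesis* (PIH) [17] concerns CSPs with scopes of size two. It asserts that, for some $\varepsilon_0>0$, no algorithm with running time $g(|V|+K)|\Sigma|^{O(1)}$, $g$ computable, distinguishes satisfiable instances from those in which every assignment violates an $\varepsilon_0$ fraction of the constraints.

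PIH follows from the Exponential Time Hypothesis (ETH) [13], and also from the Strongish Planted Clique Hypothesis [18]. Refutations of ETH have recently been announced (see the discussion in [23]). We assume PIH itself, and none of our proofs uses ETH.

## 3 Approximation results for k-of-n formulas

### 3.1 Adaptive approximation when k is part of the input

Let Greedy be the strategy that tests the untested variable maximizing, per unit cost, the number of positive examples that agree with all observations so far and have a 1 in that variable. Let $\mathrm{gr}(s)$ be its cost on $s$.

**Theorem 1.** *Greedy satisfies $\sum_{s\text{ positive}}\mathrm{gr}(s)\le 4k\sum_{s\text{ positive}}\mathrm{opt}(s)$. Consequently, Sample-BFE for $k$-of-$n$ formulas has a polynomial-time $8k$ approximation with respect to ADAPT.*

*Proof.* Fix $j<k$. Partition the positive examples according to the node they reach when Greedy has just found $j$ ones. Within one class, Greedy solves a min-sum set cover problem greedily until it finds the next one.

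To get a competing order, run the optimal strategy, answering the variables already tested with their values and all others with 0. On each $s$ in the class, this run agrees with the true run until it first tests a new one of $s$. Such a test must occur, so $s$ pays at most $\mathrm{opt}(s)$ in this order. Summing over the classes and over $j$ proves the first claim.

On a negative example, testing in increasing order of cost pays for the cheapest $n-k+1$ zeros and for at most $k-1$ ones. None of these ones costs more than the last zero, so the total is at most $k\cdot\mathrm{opt}(s)$. Interleave this order with Greedy, using equal shares. □

### 3.2 Adaptive approximation when k is constant

**Theorem 2.** *For every $\varepsilon>0$ there is a $k_0$ such that, for every constant $k\ge k_0$, Sample-BFE for $k$-of-$n$ formulas with arbitrary costs has a deterministic polynomial-time $(1+\varepsilon)k/\ln k$ approximation with respect to ADAPT.*

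Fix $\delta\le 1/10$ with $1/\delta$ an integer. Throughout this section, $k$ is sufficiently large in terms of $\delta$. Put

$$
W=\lceil\ln^2k\rceil,\qquad h=\lceil4\ln k\rceil,\qquad N=\left\lceil\frac{W^2}{(1-5\delta)\ln k}\right\rceil .
$$

We first construct a randomized procedure for the positive examples.

**The linear program.** The *budgets* are the numbers $(1+\delta)^j\min_ic_i$, for $j=0,1,\dots$, up to the first one that is at least $\sum_ic_i$. For a budget $B$, let $\nu=\delta B/(nW)$. Regard test $i$ as lasting $\ell_i=\lceil c_i/\nu\rceil$ time steps.

Divide time into $W$ consecutive *windows* of $n+n/\delta$ steps each, and let $T$ be the total number of steps. Any run of cost at most $B$ fits into $[T]$.

A *fact* is a triple $(\tau,F,i)$ with $\tau\in[T]$, $F\subseteq[n]$, $|F|<k$ and $i\in[n]$. Its intended meaning is that, on input $F$, the strategy is testing $i$ at time $\tau$. A *history* $H$ is a sequence of at most $h$ facts.

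A *schedule* $\rho$ for a positive example $s$ consists of distinct $i_1,\dots,i_k\in s$ and disjoint intervals $I_1<\dots<I_k$ in $[T]$, with $|I_j|=\ell_{i_j}$. It *implies* the fact $(\tau,F,i)$ if, for some $j$,

$$
i=i_j,\qquad \tau\in I_j,\qquad \{i_1,\dots,i_{j-1}\}\subseteq F\subseteq s .
$$

It implies a history if it implies every fact in it.

The program has nonnegative variables $z(H)$ and $y_s(\rho)$. Write $q_s=\sum_\rho y_s(\rho)$. We maximize $\sum_sq_s$ subject to $z(\emptyset)=1$ and

$$
\sum_i z\big(H\circ(\tau,F,i)\big)\le z(H)\qquad\text{for all }\tau,\ F\text{ and }|H|<h, \tag{1}
$$

$$
\sum_{\rho\text{ implies }H}y_s(\rho)\le z(H)\qquad\text{for all positive }s\text{ and all }H. \tag{2}
$$

Here $\circ$ denotes appending. Taking $H=\emptyset$ in (2) gives $q_s\le1$. The program has size $m\cdot n^{O(k\log k)}$, and we solve it for every budget.

**Lemma 1.** *Each positive example $s$ has a least budget $B(s)$ at which $q_s\ge\delta$, and*

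$$
\sum_{s\text{ positive}}B(s)\le\frac{1+\delta}{1-\delta}\sum_{s\text{ positive}}\mathrm{opt}(s).
$$

*Proof.* Set $z(H)=1$ if all facts of $H$ hold for the optimal strategy. If $\mathrm{opt}(s)\le B$, set $y_s(\rho)=1$ for the schedule that records when this strategy tests its first $k$ ones on $s$. Set all other variables to 0.

If $\{i_1,\dots,i_{j-1}\}\subseteq F\subseteq s$, the runs on $F$ and on $s$ receive the same answers before the test of $i_j$. Thus every implied fact is true, and this solution is feasible.

The optimal solution therefore has $\sum_s(1-q_s)\le|\{s:\mathrm{opt}(s)>B\}|$, where $s$ ranges over the positive examples. In particular, every $q_s$ equals 1 at the largest budget. Also,

$$
|\{s:B(s)>B\}|\le\frac{|\{s:\mathrm{opt}(s)>B\}|}{1-\delta}.
$$

Multiply by the gap between $B$ and the next budget, and sum over the budgets. This bounds $\sum_sB(s)$ by $1/(1-\delta)$ times the sum of the values $\mathrm{opt}(s)$, each rounded up to a budget. □

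**The procedure.** We maintain a set $F$ of ones that have been found, initially empty. The whole procedure stops as soon as $|F|=k$. The *state* consists of $F$, a history $H$ with $z(H)>0$, and a window number $v$. In the analysis we pay again whenever a test is repeated.

A *pass* goes through the times $\tau$ of window $v$ in order. At time $\tau$ it tests at most one variable, choosing $i$ with probability

$$
\pi_\tau(i)=\frac{z(H\circ(\tau,F,i))}{z(H)\,\ell_i}.
$$

These probabilities sum to at most 1 by (1). If the variable tested is a one outside $F$, the pass ends and *succeeds with outcome* $(\tau,i)$. If this never happens, the pass *fails*. Since $c_i\le\nu\ell_i$, the expected cost of a pass is at most $\nu(n+n/\delta)=(1+\delta)B/W$.

Fix the example $s$. Define the *hazard* $r\in[0,\infty]$ of a state by saying that a pass from that state fails with probability $e^{-r}$. For $\tau$ in the window and $i\in s\setminus F$,

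$$
\Pr[\text{outcome }(\tau,i)]\ge\pi_\tau(i)e^{-r}. \tag{3}
$$

A *harvest* leaves $H$ and $v$ unchanged and performs blocks of $N$ passes. Each successful pass immediately adds its variable to $F$.

- If a block has at least $W$ successes, it is *kept* and another block begins.
- Otherwise, we choose a uniformly random failed pass of that block, reset $F$ to its value during that pass, and *return*.

A harvest never removes an element that was in $F$ when the harvest began.

An *attempt* starts with $H=\emptyset$, $v=1$ and the current $F$. It repeats the following round until $v>W$ or $|H|=h$.

1. Perform a harvest.
2. Perform one more pass, called the *trial*. If it fails, increase $v$ by 1. If its outcome is $(\tau,i)$, append $(\tau,F,i)$ to $H$ and then add $i$ to $F$.

An attempt has at most $W+h$ rounds. The procedure goes through the budgets in increasing order and makes $\lceil k^{1-\delta}\ln k\rceil$ attempts at each. The set $F$ is carried over from one attempt to the next.

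The first step of the analysis is that a harvest leaves us in a state of low hazard.

**Lemma 2.** *Start a harvest from any state. Let $r^*$ be the hazard of the state in which it returns, with $r^*=0$ if it reaches $|F|=k$. Then $\mathbb E[r^*]\le(1+2\delta)W/N$.*

*Proof.* For a block, let $X$ be the sum of the hazards of its failed passes, and let $Z$ be its number of successes. A pass that fails with probability $t$ multiplies $e^{\delta X}(1-\delta)^Z$ by a factor with expectation

$$
t^{1-\delta}+(1-\delta)(1-t)\le1,
$$

where the inequality follows from the concavity of $t^{1-\delta}$. Hence $\mathbb E[e^{\delta X}(1-\delta)^Z]\le1$ for each block, conditional on the past.

Let $X^*$ be the value of $X$ in the last block if the harvest returns, and let $X^*=0$ otherwise. There are at most $k$ blocks, and the block from which we return has $Z<W$. Thus

$$
\mathbb E[e^{\delta X^*}]\le1+k(1-\delta)^{-W}.
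$$

Jensen's inequality gives $\mathbb E[X^*]\le\ln(2k)/\delta+W/(1-\delta)$. The block from which we return has more than $N-W$ failed passes, and we choose one uniformly. So $\mathbb E[r^*]\le\mathbb E[X^*]/(N-W)$. The claim follows because $\ln k=o(W)$, $W=o(N)$ and $1/(1-\delta)<1+2\delta$. □

**Lemma 3.** *Suppose $q_s\ge\delta$ at the current budget. From any $F\subseteq s$ with $|F|<k$, an attempt on $s$ reaches $|F|=k$ with probability at least $k^{\delta-1}$.*

*Proof.* We compare the real attempt with a *guided* attempt, used only in the analysis. Draw a schedule $\rho$ with probability $y_s(\rho)/q_s$, and draw independent uniform *marks* $\tau_j\in I_j$.

The guided attempt performs its harvests as usual, with independent randomness. In place of a trial, it takes the least $j$ with $i_j\notin F$. It reports the outcome $(\tau_j,i_j)$ if $\tau_j$ lies in window $v$, and reports failure otherwise. Every fact it appends is implied by $\rho$, so (2) keeps $z(H)$ positive.

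Between rounds, every $i_j$ whose mark precedes window $v$ belongs to $F$. Indeed, the marks are increasing, so $v$ advances only when the marks of all $i_j\notin F$ lie beyond window $v$. Therefore the guided attempt never reaches $v>W$. It ends with $|F|=k$ or $|H|=h$.

A *transcript* $\omega$ lists the outcomes of all passes and all reset choices. Let $P$ and $P'$ be its distributions in the real and guided attempts. For a given $\omega$, we use the following notation:

- $H$ is its final history;
- $L$ is the product of the lengths $\ell_i$ over the facts of $H$;
- $\Lambda$ is the sum of the hazards of the states in which its trials take place;
- $a(\omega)$ is the product of the probabilities of its harvest steps, which is the same under $P$ and $P'$.

For the guided attempt to produce $\omega$, the schedule must imply $H$. In addition, each fact of $H$ fixes the mark of a different variable. By (2),

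$$
P'(\omega)\le\frac{a(\omega)\,z(H)}{q_sL}.
$$

For the real attempt, apply (3) to the successful trials. The ratios of $z$-values telescope, giving

$$
P(\omega)\ge\frac{a(\omega)\,z(H)}{L}\,e^{-\Lambda}\ge\delta e^{-\Lambda}P'(\omega). \tag{4}
$$

Lemma 2 applies to every harvest of the guided attempt, so

$$
\mathbb E_{P'}[\Lambda]\le(W+h)(1+2\delta)W/N\le(1-3\delta)\ln k .
$$

By Markov's inequality, $P'[\Lambda\le(1-2\delta)\ln k]\ge\delta$. By (4), with probability at least $\delta^2k^{2\delta-1}$ the real attempt has $\Lambda\le\ln k$ and ends with $|F|=k$ or $|H|=h$.

It remains to bound the second possibility. A real trial of hazard $r$ multiplies $e^{|H|-(e-1)\Lambda}$ by a factor with expectation at most $e^{-(e-1)r}(1+(e-1)r)\le1$. Hence

$$
P[\,|H|=h,\ \Lambda\le\ln k\,]\le e^{-h}k^{e-1}\le k^{-2}.
$$

Finally, $\delta^2k^{2\delta-1}-k^{-2}\ge k^{\delta-1}$ for large $k$. □

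*Proof of Theorem 2.* Fix a positive example $s$. Let $C_s$ be the cost of the procedure up to the end of budget $B(s)$. By Lemma 3, the procedure has found $k$ ones by then, except with probability at most $1/k$.

Each kept block permanently adds at least $W$ elements to $F$. Over all budgets together, the kept blocks therefore contain at most $kN/W$ passes. At each budget, the number of other passes is at most

$$
\lceil k^{1-\delta}\ln k\rceil(W+h)(N+1).
$$

A pass at budget $B$ has conditional expected cost at most $(1+\delta)B/W$, and the budgets up to $B(s)$ sum to $O(B(s)/\delta)$. Thus

$$
\mathbb E[C_s]\le\left(\frac{(1+\delta)kN}{W^2}+O\!\left(\frac{k^{1-\delta}\ln^4k}{\delta}\right)\right)B(s)\le(1+O(\delta))\frac{k}{\ln k}\,B(s).
$$

Define

$$
Z_s=\frac{C_s}{1-2\delta}+\frac{\mathrm{gr}(s)}{\delta}\cdot\mathbf 1[\text{the procedure has not stopped by the end of budget }B(s)].
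$$

By Lemma 1 and Theorem 1, with sums over the positive examples,

$$
\mathbb E\sum_sZ_s\le\left((1+O(\delta))\frac{k}{\ln k}+\frac4\delta\right)\sum_s\mathrm{opt}(s). \tag{5}
$$

We derandomize by conditional expectations. The full configuration of the procedure consists of its state, its counters, and the successes in the current block. For constant $k$ there are polynomially many configurations, and each run has polynomial length. For each $s$, dynamic programming therefore computes the expected remaining contribution to $Z_s$ from every configuration.

Build a decision tree from the root down. At each random choice, take an option that minimizes the sum of these expectations over the positive examples reaching the node. The resulting deterministic procedure has polynomial size and satisfies (5) without the expectation.

For the negative examples we use a separate strategy. It first tests the $n-k+1$ cheapest variables, which costs at most $\mathrm{opt}(s)$ on every negative $s$. It then tests the other $k-1$ variables optimally for the negative examples consistent with its observations. This second part is found by dynamic programming over $3^{k-1}$ partial assignments. It is no worse than following the optimal strategy and skipping known values. So the total cost on negative examples is at most twice that of the optimal strategy.

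Interleave the deterministic procedure, Greedy, and this last strategy with shares $1-2\delta$, $\delta$ and $\delta$. Each positive example costs at most $Z_s$, and the negative examples are handled within a factor $2/\delta$. The theorem follows from (5) by taking $\delta$ small and then $k$ large. □

## 4 Hardness results for k-of-n formulas with unit costs

### 4.1 A sample built from a CSP

Both lower bounds use the same construction. Take a CSP with $K$ constraints and scopes of size at most $d$. Fix $0<\delta\le1/10$, integers $Q$ and $D$, and a probability $p$ with $1/p$ an integer.

A *random array* is a $K\times Q$ array of independent bits, each equal to 1 with probability $p$. Let $\mathcal E$ be a family of sets of arrays. We need two properties of it.

- $\mathcal E$ is *$G$-searchable* if some procedure reads on average at most $G$ entries of a random array, and always either finds $k$ ones or names an $E\in\mathcal E$ containing the array.
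- $\mathcal E$ is *$(K',\beta)$-hidden* if every $E\in\mathcal E$ has probability at most $\beta$, conditional on any values of any set of entries lying in at most $K'$ rows.

Let $M$ be the least power of two with $M\ge2(d2^D)^2/\delta$. Let $U$ be a 2-uniform list of functions $\Sigma\to[M]$. Two distinct symbols collide under at most a $2/M$ fraction of $U$. Repeat the list if necessary so that $|U|\ge k+G$. We treat different positions of the list as different members of $U$.

An example of the *base sample* is generated as follows. Choose $u^*\in U$ uniformly. For every $j\in[K]$, $w\in[M]^{e_j}$ and $q\in[Q]$, choose an independent bit $\xi(j,w,q)$ that equals 1 with probability $p$. Each $b\in[M]^V$ then determines a random array

$$
\xi_b(j,q)=\xi(j,b|_{e_j},q).
$$

There are two kinds of variables.

- For $j\in[K]$, $a\in A_j$ and $q\in[Q]$, the *label variable* $(j,a,q)$ has value $\xi(j,u^*\circ a,q)$.
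- For $u\in U$, $b\in[M]^V$ and $E\in\mathcal E$, there are $k$ identical *key variables* $(u,b,E)$. They equal 1 exactly when $u=u^*$ and $\xi_b\in E$.

We generate each bit from a uniform element of $[1/p]$ and list all the outcomes. This gives an explicit sample with exactly the stated distribution.

Call answers *ideal* if the label variables are independent bits with mean $p$ and all key variables are 0.

**Lemma 4.** *Suppose that no assignment satisfies more than $K'$ constraints and that $\mathcal E$ is $(K',\beta)$-hidden. Consider a decision tree that tests at most $D$ label variables and at most $D'$ key variables on each path. Its run on a random base example can be coupled with its run on ideal answers so that they differ with probability at most $\delta+\beta D'/|U|$.*

*Proof.* Let $T_0$ be the tree obtained by answering 0 to every key variable. It has fewer than $2^D$ nodes that test label variables. Call $u$ *good* if it is injective on the symbols occurring in these labels. By the choice of $M$, the function $u^*$ is good with probability at least $1-\delta$.

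Given a good $u^*$, distinct label variables in $T_0$ read distinct bits of $\xi$. The run of $T_0$ then has the ideal distribution. Let $\pi(w)$ be the probability that the ideal run reaches node $w$. The real run follows $T_0$ unless one of the key variables on that run equals 1.

Consider a node $w$ that tests the key $(u,b,E)$, with $u$ good. Condition on $u^*=u$ and on reaching $w$ in $T_0$. A label variable $(j,a,q)$ tested earlier reveals an entry of $\xi_b$ only if $u\circ a=b|_{e_j}$.

Since $u$ is good, all such local assignments $a$ agree wherever their scopes overlap. They extend to one assignment, which satisfies all their constraints. The revealed entries of $\xi_b$ therefore lie in at most $K'$ rows, and the key equals 1 with conditional probability at most $\beta$.

The probability that $u^*$ is good and some key on the run equals 1 is thus at most $\sum_w\pi(w)\beta/|U|$, summed over the key nodes. Finally, $\sum_w\pi(w)\le D'$. □

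We want label variables to be more expensive than keys, although all costs are 1. Let $R$ be the least power of two with $R\ge(|U|+k)/(\delta G)$, so that $R\le4|U|/(\delta G)$. Put

$$
t=\lfloor\delta D/2\rfloor,\qquad \Delta=\lfloor(1-2\delta)DR\rfloor .
$$

Take a $(k+t)$-uniform list $\Phi$ of functions from the label variables to $[R]$. The *final sample* has one example for each pair of a base example and a function $\phi\in\Phi$. Each label variable $i$ is replaced by $R$ copies. Copy number $\phi(i)$ carries the value of $i$, and the other copies are 0. We also add $\Delta+k$ variables that are 0 in every example. All costs are 1.

For bounded $d$, the construction takes time $g\cdot|\Sigma|^{O(1)}$, where $g$ is a computable function of $|V|,K,k,Q,D,G,1/p$ and $1/\delta$. To see this, note that $|U|$, $R$ and $|\Phi|$ are bounded by a power of $\log2|\Sigma|$ times a constant, where the exponent and the constant depend only on those parameters. Now use $(\log2|\Sigma|)^c\le c^{O(c)}|\Sigma|$.

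**Lemma 5.** *There is a computable $D_0(k,\delta)$ such that the following holds for $D\ge D_0$. Let $\mathcal E$ be $G$-searchable and $(K',\beta)$-hidden, and consider the $k$-of-$n$ formula on the final sample.*

*(a) If the CSP is satisfiable, then $\mathrm{ADAPT}\le(1+\delta)GR$.*

*(b) If no assignment satisfies more than $K'$ constraints, then*

$$
\mathrm{ADAPT}\ge(1-2\delta)DR\left(1-2\delta-\Pr[\mathrm{Bin}(D,p)\ge k]-\frac{4\beta D}{\delta G}\right).
$$

*Proof.* (a) Let $\sigma$ be a satisfying assignment. Testing all copies of the label variable $(j,\sigma|_{e_j},q)$ reveals entry $(j,q)$ of the array $\xi_{u^*\circ\sigma}$. Run the search procedure on this array, at average cost at most $GR$.

If it names $E$, test one key $(u,u\circ\sigma,E)$ for each $u\in U$. The key for $u^*$ equals 1, and we then test its $k-1$ duplicates. These key tests cost at most $|U|+k\le\delta GR$.

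(b) A strategy cannot find $n-k+1$ zeros in $\Delta$ tests. It therefore suffices to bound the probability that it finds $k$ ones in $\Delta$ tests. We may assume that it never repeats a test, and we stop it after $\Delta$ tests or $k$ ones.

Call a test of copy $\phi(i)$ of a label variable $i$ a *hit*. We claim that, for every base example, more than $D$ hits occur with probability at most $\delta$ over the choice of $\phi$.

Call a hit *visible* if its answer is 1. There are at most $k$ visible hits. For a fixed base example, the times of the visible hits determine the entire run.

A *description* consists of a set of $j\le k$ times and a sequence of $t$ further distinct times. It is *correct* if the set consists of exactly the times of the visible hits, and the sequence consists of times of invisible hits. A description can be correct only if $\phi$ takes $j+t$ prescribed values at distinct points. The expected number of correct descriptions is thus at most

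$$
\sum_{j=0}^k2(\Delta/R)^{j+t}\le2(k+1)D^k\big((1-2\delta)D\big)^t .
$$

If there are more than $D$ hits and $D\ge2k/\delta$, then at least $(D-k-t)^t\ge((1-\delta)D)^t$ descriptions are correct. By Markov's inequality, this has probability at most $2(k+1)D^k(1-\delta)^t$. That is at most $\delta$ for large $D$, which proves the claim.

For each fixed $\phi$, simulate the strategy on the base sample. At a hit, test the corresponding label variable. Test keys directly, and answer all other tests with 0. Stop before the $(D+1)$st hit.

Lemma 4 applies with $D'=\Delta$. On ideal answers, the simulation finds $k$ ones with probability at most $\Pr[\mathrm{Bin}(D,p)\ge k]$. Adding the probability from the claim, the original strategy finds $k$ ones with probability at most

$$
2\delta+\Pr[\mathrm{Bin}(D,p)\ge k]+\beta\Delta/|U| .
$$

Otherwise it makes at least $\Delta+1$ tests. Since $\Delta/|U|\le4D/(\delta G)$, part (b) follows. □

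The average cost of a given strategy can be computed by running it on the sample. An approximation algorithm whose factor is less than the ratio between (b) and (a) therefore distinguishes the two cases.

### 4.2 Hardness when k is constant

**Theorem 3.** *Assume PIH. For every $\varepsilon>0$ there is a $k_0$ such that, for every constant $k\ge k_0$, Sample-BFE for $k$-of-$n$ formulas with unit costs has no polynomial-time $(1-\varepsilon)k/\ln k$ approximation with respect to ADAPT.*

*Proof.* Fix a small $\delta$ and then a large $k$. Start with an instance of the CSP in PIH, and choose a constant $e$ with $(1-\varepsilon_0)^e\le\delta$. Replace the constraints by the conjunctions of all $e$-tuples of constraints. The new CSP has bounded scopes. Either it is satisfiable, or every assignment satisfies at most a $\delta$ fraction of its $K$ constraints. By repeating all constraints, we may assume that $K$ is as large as needed in terms of $k$ and $\delta$.

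Set

$$
Q=1,\qquad \frac1p=\left\lfloor\frac{(1-2\delta)K}{\ln k}\right\rfloor,\qquad D=\left\lfloor\frac{(1-\delta)k}{p}\right\rfloor,\qquad G=K .
$$

For large $K$ we have $D\ge D_0(k,\delta)$. For each $J\subseteq[K]$ with $|J|<k$, let $E_J$ be the set of arrays that are zero outside $J$. Let $\mathcal E$ consist of these sets.

Reading the whole array shows that $\mathcal E$ is $K$-searchable. After conditioning on at most $\delta K$ rows, membership in $E_J$ still requires at least $K-\delta K-k\ge(1-2\delta)K$ unconditioned entries to be zero. This has probability at most $e^{-p(1-2\delta)K}\le1/k$. Hence $\mathcal E$ is $(\delta K,1/k)$-hidden.

Chebyshev's inequality gives $\Pr[\mathrm{Bin}(D,p)\ge k]\le1/(\delta^2k)$. With $\beta=1/k$, we also have

$$
\frac{4\beta D}{\delta G}\le\frac{4}{\delta pK}\le\frac4{\delta\ln k}.
$$

Both quantities are at most $\delta$ for large $k$. The ratio between the two bounds in Lemma 5 is therefore at least

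$$
\frac{(1-2\delta)(1-4\delta)D}{(1+\delta)K}\ge(1-O(\delta))\frac{k}{\ln k}.
$$

For small enough $\delta$, a polynomial-time algorithm with factor $(1-\varepsilon)k/\ln k$ would contradict PIH. □

### 4.3 Hardness when k is part of the input

When $k$ may exceed the number of constraints, the strategy can afford to find a one in every row. We then need no gap in the CSP.

**Theorem 4.** *Assume FPT $\ne$ W[1]. Let $g$ and $\alpha$ be computable functions with $\alpha(k)=o(k)$. Sample-BFE for $k$-of-$n$ formulas with unit costs has no $\alpha(k)$ approximation with respect to ADAPT that runs in time $g(k)\,\mathrm{poly}(n,m)$. In particular, linear threshold formulas have no polynomial-time constant-factor approximation.*

*Proof.* Express the W[1]-hard problem of finding a clique of size $\kappa\geq2$ as a CSP. It has $\kappa$ vertices and $K=\binom\kappa2$ constraints, each requiring that its two symbols be adjacent in the input graph. If there is no clique, at most $K-1$ constraints can be satisfied.

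Find $k$ with $\alpha(k)<k/(25K)$, and set $\delta=1/10$. Choose $p\le1/(40k)$ small enough that $D=k/(10p)$ is an integer at least $D_0(k,\delta)$. Put $Q=1/p^2$ and $G=K/p$.

A member of $\mathcal E$ imposes one condition on each row: either a specified entry is 1, or the whole row is 0. Reading each row up to its first 1 shows that $\mathcal E$ is $G$-searchable. A row on which we have not conditioned meets its condition with probability $p$ or $(1-p)^Q\le p$. So $\mathcal E$ is $(K-1,p)$-hidden.

Markov's inequality gives $\Pr[\mathrm{Bin}(D,p)\ge k]\le1/10$. With $\beta=p$, we have $4\beta D/(\delta G)=4kp/K\le1/10$. By Lemma 5, ADAPT is at most $1.1KR/p$ if there is a clique, and at least $0.048kR/p$ otherwise. The ratio exceeds $k/(25K)$.

All parameters are computable from $\kappa$. The assumed algorithm would therefore put Clique in FPT. □

## 5 Sample-BFE for a fixed function with irrelevant variables

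Fix a nonconstant function $f$ of $r$ variables. Consider instances with $n\ge r$ variables and hypothesis $f(x_1,\dots,x_r)$. The other variables do not affect the hypothesis, but they may be cheap predictors of the relevant ones.

Let CERT be the average cost of a cheapest certificate on the sample. Define $\gamma(f)$ to be the supremum of ADAPT/CERT over all costs and samples on the $r$ relevant variables alone. This is a distributional version of the competitive ratio of Charikar et al. [6].

**Theorem 5.** *For every fixed nonconstant $f$, this problem has a polynomial-time $\gamma(f)$ approximation with respect to ADAPT. Assuming FPT $\ne$ W[1], it has no polynomial-time $\gamma(f)-\varepsilon$ approximation for arbitrary costs, for any $\varepsilon>0$.*

*Proof.* Dynamic programming finds the best strategy that tests only relevant variables. Its average cost is at most $\gamma(f)\,\mathrm{CERT}\le\gamma(f)\,\mathrm{ADAPT}$.

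For the lower bound, fix an instance on the relevant variables with optimal cost $A>(\gamma(f)-\varepsilon)\,\mathrm{CERT}$. Let $C$ be the total cost of its variables. Choose a small rational $\theta>0$, and then choose $\delta$ and $p$ small in terms of $\theta$.

Use the base sample for the Clique CSP, with $Q$, $G$ and $\mathcal E$ as in Theorem 4, with $k=1$, and with $D=\lceil CK/(\theta p)\rceil$. Independently draw the relevant variables $x$ from the fixed instance. Replace each key by $2^r$ keys indexed by $y\in\{0,1\}^r$. The key with index $y$ equals 1 exactly when the old key does and $x=y$. Give label variables cost $\theta p/K$, and keys cost $\theta/(2^r|U|)$.

Suppose there is a clique. Reading each row up to its first 1 identifies a set $E$ at average cost at most $\theta$. Testing the corresponding keys for all $u$ and $y$ reveals $x$ at further cost $\theta$. We then test a cheapest certificate. Hence $\mathrm{ADAPT}\le\mathrm{CERT}+2\theta$.

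Suppose there is no clique. Simulate any strategy using ideal answers for the irrelevant variables. If its spending on those variables is about to exceed $C$, test all remaining relevant variables and stop. This is a randomized strategy for the fixed instance, so it spends at least $A$ on relevant variables on average. It never spends more than $C$ on them.

For each fixed $x$, Lemma 4 couples this simulation with the real run, up to the stopping point. The coupling fails with probability at most $\delta+pC2^r/\theta$. When it succeeds, the real run costs at least what the simulation spends on relevant variables. Thus

$$
\mathrm{ADAPT}\ge A-C(\delta+pC2^r/\theta).
$$

For small enough $\theta$, $\delta$ and $p$, the ratio between the two cases exceeds $\gamma(f)-\varepsilon$. □

For the OR of $r$ variables, unit costs and the sample of all singletons show that $\gamma(f)\ge(r+1)/2$. This function has a CDNF formula with one clause and $r$ terms, for which the Stochastic-BFE bound of [8] is $O(\log r)$. Unless FPT $=$ W[1], the best factor for Sample-BFE with irrelevant variables is exponentially larger.

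## 6 Open Problems

Theorem 3 assumes PIH, whereas Theorems 4 and 5 need only FPT $\ne$ W[1]. Can the threshold for constant $k$ be proved under the weaker assumption? Our lower bounds also leave open whether quasi-polynomial time allows a factor much smaller than $k/\ln k$, such as $O(\log k)$.

The algorithm of Theorem 2 solves linear programs of size $m\cdot n^{O(k\log k)}$, and its guarantee is asymptotic in $k$. It would be useful to know the best factors for small values such as $k=2$. It would also be useful to find natural conditions on the sample under which the bounds known for independent attributes remain achievable.
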